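# Weighted Narrowest Significance Pursuit: The price of unknown heterogeneity in inference for change-points in the median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Narrowest Significance Pursuit (RNSP) finds intervals that each contain a change in the median. Its coverage holds for arbitrarily heterogeneous noise, but its power has been analysed only for i.i.d. noise. We determine, up to constants, how much signal such intervals require when the noise scale varies in an unknown way. The answer depends on the number $b$ of consecutive observations that share a scale. Let $x$ be the interval length divided by the logarithm of the sample size. Relative to an oracle that knows every scale, a procedure valid for all independent median-zero noise must pay a factor of order $x^{1/2}$, $x^{1/4}$, $\log x$ and $1$ for $b=1$, $2$, $3$ and $b\ge4$, respectively. One procedure, which weights each sign using the preceding residuals, attains all four rates. It has finite-sample coverage whenever the noise is sign-symmetric given its past, and it also matches the oracle for GARCH noise. Assuming Gaussianity is worth exactly one extra observation in $b$. If, as in RNSP, only the signs are assumed independent, the optimal factor is $1+(x/b)^{1/2}$.

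## 1 Introduction

An interval of significance is a stretch of data that is declared to contain a change-point, with an error probability controlled over all such declarations. Constructions include those of Frick et al. (2014), Fryzlewicz (2024a) and Jang and Walther (2024). For i.i.d. Gaussian noise the limits of detection are well understood. They depend on the *energy* of a change-point, which is its squared standardised jump multiplied by the number of observations available on its shorter side (Verzelen et al., 2023).

This paper asks what the limits are when the noise level changes over time and neither this level nor the noise distribution is known. A few quiet observations may then carry nearly all the information. An oracle would up-weight them. The analyst must first recognise them, and cannot judge an observation by its own magnitude, because under asymmetric noise the magnitude may reveal the sign.

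We show that the oracle can be matched, up to a constant factor in energy, as soon as each noise level lasts for four observations. Successive levels may be entirely unrelated, and the times at which they change need not be known. With runs of three observations a logarithmic factor is lost, and with runs of two or one a polynomial factor is lost. We obtain the exact order in each case, under three different requirements of validity. The main upper bounds are attained by a method we call Weighted Narrowest Significance Pursuit (WNSP). We now relate these results to earlier work.

RNSP (Fryzlewicz, 2024b) tries every constant level on an interval and rejects if the residual signs are unbalanced for all of them. Its coverage requires only that the signs of the noise be symmetric and independent. Its consistency theory, however, excludes the heterogeneous and GARCH examples that motivate this assumption. We show that RNSP is minimax optimal when the scale has no persistence. We also show that its assumption is costly: for fixed $b$, no procedure valid under it can improve on the rate of RNSP. Conditional sign-symmetry, used in regression by Coudin and Dufour (2009), covers the same examples and removes the obstacle.

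H-SMUCE (Pein et al., 2017) treats Gaussian noise whose variance changes only when the mean does. Multiscale Quantile Segmentation (Jula Vanegas et al., 2022) allows general independent noise but weights all observations equally. The optimality results of Jang and Walther (2024) and Davis and Walther (2026) concern homoscedastic Gaussian data.

Outside change-point analysis, weighting by the density at the median is known to be efficient (Newey and Powell, 1990), and weights estimated from few replicates are known to be fragile (Carroll and Cline, 1988). Two entries of our Gaussian result have precursors in the estimation of a common mean. Groups of size three are the smallest that receive positive weight in the estimator of Neyman and Scott (1948). The exponent $1/4$ arises when every observation has its own variance (Liang and Yuan, 2020; Compton and Valiant, 2024; see Compton and Schramm, 2026, for regression). These works do not give distribution-free confidence statements. To our knowledge, the rates for the median and the threshold of four are new.

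Section 2 describes the setting. Section 3 defines WNSP and proves its coverage. Section 4 bounds the lengths of its intervals and compares them with those of an oracle. Section 5 gives the minimax rates, and Section 6 is a brief discussion. The longer proofs are in the appendix.

## 2 Motivation and review of the algorithmic setting

### 2.1 Context and notions of validity

We observe
$$Y_t=f_t+Z_t,\qquad t=1,\dots,T,$$
where $T\ge4$ and $f$ is a non-random vector with change-points $0=\eta_0<\eta_1<\dots<\eta_N<\eta_{N+1}=T$. Its jumps are $\Delta_j=|f_{\eta_j+1}-f_{\eta_j}|>0$. An interval *contains* $\eta_j$ if it includes both $\eta_j$ and $\eta_j+1$. It *isolates* $\eta_j$ if it contains no other change-point as well. The *sides* of such an interval $[s,e]$ are $[s,\eta_j]$ and $[\eta_j+1,e]$.

Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\operatorname{sign}(0)=0$. We consider three classes of noise.

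- $\mathcal Z_{\rm sign}$: the variables $\operatorname{sign}(Z_t)$ are symmetric and independent. This is the assumption of RNSP.
- $\mathcal Z_{\rm med}$: $P(Z_t>0\mid\mathcal F_{t-1})=P(Z_t<0\mid\mathcal F_{t-1})$ for all $t$.
- $\mathcal Z_{\rm sym}$: the law of $Z_t$ given $\mathcal F_{t-1}$ is symmetric for all $t$.

In the absence of atoms at zero, each class contains the next. The class $\mathcal Z_{\rm med}$ includes all independent sign-symmetric noise, and all GARCH noise with independent sign-symmetric innovations.

A procedure maps $Y$ to a collection of intervals. It is *valid* over a class, at level $\alpha\in(0,1)$, if for every $f$ and every noise in the class the probability of reporting an interval without a change-point is at most $\alpha$.

### 2.2 Generic algorithm

Given a measure $D_{[s,e]}$ of deviation from constancy and a threshold $\lambda$, call $[s,e]$ *significant* if $D_{[s,e]}>\lambda$. One may report all significant intervals. Alternatively, one may use the recursion of Fryzlewicz (2024a,b). On $[s,e]$, it stops if no subinterval is significant. Otherwise it reports a shortest significant subinterval $[\tilde s,\tilde e]$ and continues on $[s,\tilde s]$ and $[\tilde e,e]$. WNSP keeps this framework and changes the deviation measure.

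## 3 Weighted NSP: measuring deviation from the constant model

### 3.1 Deviation measure: definition and properties

Take a candidate level $m\in\mathbb R$, a memory $r\in\{0,1,2,3\}$ and a resolution $\delta\in\{2^k:k\in\mathbb Z,\ -2T\le k<T\}$. Define
$$w_t(m)=\frac{\delta}{\max\{\delta,\ |Y_{t-1}-m|,\dots,|Y_{t-r}-m|\}},\tag{1}$$
with $w_t(m)=0$ for $t\le r$. An observation thus receives a large weight when its predecessors lie close to the candidate level. For an interval $J$, put
$$U_{J,r,\delta}(m)=\frac{\big|\sum_{t\in J}w_t(m)\operatorname{sign}(Y_t-m)\big|}{\{1+\sum_{t\in J}w_t(m)^2\}^{1/2}}.$$

**Definition 3.1.** The WNSP deviation measure and threshold are
$$D_{[s,e]}=\inf_{m\in\mathbb R}\ \max_{J\subseteq[s,e],\,r,\,\delta}U_{J,r,\delta}(m),\qquad \lambda=\{2\log(10T^4/\alpha)\}^{1/2}.$$
The variant WNSP-S, intended for symmetric noise, uses the $r$ observations $Y_t,\dots,Y_{t-r+1}$ in (1) in place of $Y_{t-1},\dots,Y_{t-r}$.

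For $r=0$ all weights equal one. This is the RNSP statistic, apart from the 1 in the denominator.

**Theorem 3.1.** *For any $f$ and any noise in $\mathcal Z_{\rm med}$, with probability at least $1-\alpha$ every interval that is significant for WNSP contains a change-point. The same holds for WNSP-S over $\mathcal Z_{\rm sym}$.*

**Proof.** We use the method of mixtures (de la Peña et al., 2004). Suppose that $X_t$ and $w_t\in[0,1]$ are adapted, and that $\mathbb E\{\exp(aX_t-a^2w_t^2/2)\mid\mathcal F_{t-1}\}\le1$ for all real $a$. Write $S=\sum_JX_t$ and $\|w\|^2=\sum_Jw_t^2$. Integrating over $a\sim N(0,1)$ shows that $(1+\|w\|^2)^{-1/2}\exp[S^2/\{2(1+\|w\|^2)\}]$ has mean at most one. Hence
$$P\{|S|>z(1+\|w\|^2)^{1/2}\}\le Te^{-z^2/2}.\tag{2}$$

Take $w_t=w_t(f_t)$ and $X_t=w_t\operatorname{sign}(Z_t)$. In both cases of the theorem, $X_t$ is symmetric given $\mathcal F_{t-1}$ and $|X_t|\le w_t$. Since $\cosh y\le e^{y^2/2}$, inequality (2) applies. There are at most $10T^3$ distinct statistics, so with probability at least $1-\alpha$ none exceeds $\lambda$. On this event, if $f$ is constant on $[s,e]$, the choice $m=f_s$ gives $D_{[s,e]}\le\lambda$. $\square$

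### 3.2 Deviation measure: discussion

**Why three lags.** When $\delta$ is small relative to the local scale $\sigma$, the ideal weight is proportional to $1/\sigma$. Formula (1) replaces $\sigma$ by the norm of an $r$-dimensional noise vector. The function $z\mapsto\|z\|^{-2}$ is integrable at the origin of $\mathbb R^r$ exactly when $r\ge3$. With fewer lags, noisy observations that land near $m$ by chance inflate the denominator of $U$. Section 5 shows that no other construction avoids this loss.

**Computation.** In WNSP, one may round $m$ inside (1) down to a multiple of $\delta/T$. The weights remain predictable and move by at most $1/T$, so our proofs are unaffected apart from constants. For $r\ge1$, a rounded level further than $T\delta$ from all observations gives $U\le1$. The set of rejected levels is therefore a union of polynomially many explicit intervals, and significance can be decided in polynomially many arithmetic operations.

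## 4 Detection and lengths of WNSP intervals

The next two assumptions concern power only.

**Assumption 4.1.** $Z_t=\sigma_t\varepsilon_t$, where $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the events $\varepsilon_t>0$ and $\varepsilon_t<0$ each have probability $1/2$, and for a constant $L\ge2$,
$$y/L\le P(0<\pm\varepsilon_t\le y\mid\mathcal F_{t-1})\le Ly,\qquad 0<y\le1.$$

This only says that $\sigma_t$ describes the spread of $Z_t$ near its median. The law of $\varepsilon_t$ may be asymmetric, heavy-tailed and time-varying.

**Assumption 4.2.** One of the following holds.

(a) The sequence $\sigma_t$ is non-random and consists of constant runs, each of length at least $b$.

(b) We always have $\sigma_{t+1}\ge\sigma_t/L$, and $\sigma_{t+1}\le L\sigma_t$ whenever $|\varepsilon_t|\le1$. In this case we set $b=4$.

Part (b) holds, for a suitable $L$, in the GARCH model $\sigma_{t+1}^2=a_0+a_1Z_t^2+a_2\sigma_t^2$ with $a_0,a_1\ge0$, $a_2>0$ and $\sigma_1^2\ge a_0$. Neither stationarity nor moments are required.

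Define the energy of a jump $d$ on an interval $J$ by
$$\mathcal E_J(d)=\sum_{t\in J}\min(1,d/\sigma_t)^2.$$
Put $u=\log(T/\alpha)$ and, for $x\ge1$,
$$\rho_0(x)=x^{1/2},\qquad\rho_1(x)=x^{1/4},\qquad\rho_2(x)=1+\log x,\qquad\rho_r(x)=1\quad(r\ge3).$$

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. There is a constant $C_0$, depending only on $L$, for which the following holds with probability at least $1-1/T$. For every $j$, an interval isolating $\eta_j$ is significant for WNSP whenever $2^{-T}\le\sigma_t\le2^T$ on it and each of its sides $J$ satisfies*
$$\mathcal E_J(\Delta_j)\ge C_0\,u\,\rho_{b-1}(1+|J|/u).\tag{3}$$
*If Assumption 4.2(a) holds and the $\varepsilon_t$ are i.i.d. $N(0,1)$, the same is true of WNSP-S with $\rho_b$ in place of $\rho_{b-1}$.*

The procedure uses neither $b$ nor $L$. Under Assumption 4.2(b) the energy is random, and the conclusion applies to the realised volatility path.

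**Corollary 4.1.** *Let $d_j$ be the length of a shortest interval that meets the conditions of Theorem 4.1 for $\eta_j$. The following holds with probability at least $1-\alpha-1/T$. If all $d_j$ exist and $\eta_{j+1}-\eta_j\ge d_j+d_{j+1}$ for $1\le j<N$, then the recursion of Section 2.2 returns exactly $N$ intervals. The $j$th of them isolates $\eta_j$ and has length at most $d_j$.*

For $b\ge4$, and for GARCH noise, WNSP thus needs energy of order $\log(T/\alpha)$ on each side. We next show that knowledge of the scales does not remove this requirement. The bounds hold for each individual signal and scale sequence, and the procedure may be tailored to both.

**Proposition 4.1.** *For each $j$, fix an interval $I_j$ isolating $\eta_j$ and one of its sides $J_j$. Let $A_j$ be the event that a given procedure reports a subinterval of $I_j$, and let $E>0$.*

*(a) Under Assumption 4.1, any procedure valid over $\mathcal Z_{\rm med}$ satisfies*
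$$P\{A_j,\ \mathcal E_{J_j}(\Delta_j)\le E\}\le\alpha^{1/2}e^{4L^2E}.$$

*(b) Let the $Z_t$ be independent $N(0,\sigma_t^2)$. Suppose that, for all $j$, $\sigma_t\ge\Delta_j$ on $J_j$ and $\mathcal E_{J_j}(\Delta_j)\le E$. Any procedure valid for this one noise law satisfies*
$$P(A_1\cap\dots\cap A_N)\le\alpha+(e^E/N)^{1/2}.$$

For $b\ge4$, condition (3) is therefore optimal up to a constant for each instance when $\alpha$ is polynomially small in $T$. In the setting of (b), the same is true at a fixed level when $N$ grows polynomially in $T$.

## 5 The price of unknown heterogeneity

Let $\mathcal C(n,b,E)$ be the set of models with independent $N(0,\sigma_t^2)$ noise such that

- $\sigma_t\in[2^{-T},2^T]$ is constant on runs of length at least $b$, and
- each $\eta_j$ is isolated by an interval whose two sides $J$ satisfy $|J|\le n$ and $\mathcal E_J(\Delta_j)\ge E$.

For a noise class $\mathcal Z$, define the *critical energy* $E^*(\mathcal Z)$ as the infimum of those $E$ for which some procedure valid over $\mathcal Z$ has the following property. In every model of $\mathcal C(n,b,E)$, with probability at least $1/2$, it reports an isolating interval for each change-point.

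If the scales were known, the critical energy would be of order $\log T$. The upper bound follows from the proof of Theorem 4.1 with the weights $\min(1,\delta/\sigma_t)$, and the lower bound from Proposition 4.1(b). The ratio $E^*/\log T$ is therefore the price of not knowing them.

**Theorem 5.1.** *Fix $\alpha\le1/4$. Let $T$ be sufficiently large, $\log T\le n\le T^{1/2}$ and $1\le b\le n$, and put $x=n/\log T$. Up to constant factors depending only on $\alpha$, the ratio $E^*(\mathcal Z)/\log T$ is as follows.*

| Validity over | $b=1$ | $b=2$ | $b=3$ | $b\ge4$ |
|---|---|---|---|---|
| $\mathcal Z_{\rm sign}$ | $x^{1/2}$ | $x^{1/2}$ | $x^{1/2}$ | $1+(x/b)^{1/2}$ |
| $\mathcal Z_{\rm med}$ | $x^{1/2}$ | $x^{1/4}$ | $1+\log x$ | $1$ |
| $\mathcal Z_{\rm sym}$ | $x^{1/4}$ | $1+\log x$ | $1$ | $1$ |

*The second row is unchanged if validity is required only for independent continuous median-zero noise. The third is unchanged if it is required only for independent centred Gaussian noise. In each row, one procedure attains all the rates without knowing $n$ or $b$.*

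The second row is the third shifted by one column. Giving up Gaussianity, symmetry and moments thus costs exactly one observation per run.

The gap between the first two rows is polynomial. Suppose that runs of length four are quiet independently with probability $q$, and extremely noisy otherwise. By Theorem 4.1, WNSP needs intervals of length $O(q^{-1}\log T)$. The proof of Theorem 5.1 shows that, within its range of $n$, any procedure valid over $\mathcal Z_{\rm sign}$ needs segments of length of order $q^{-2}\log T$. For bounded $b$, RNSP itself attains the first row, by the case $r=0$ in the proof of Theorem 4.1. Its loss is therefore caused by its assumption and cannot be repaired by a better statistic.

## 6 Discussion

*Constants.* The threshold $\lambda$ comes from a union bound and exceeds that of RNSP, so RNSP may give shorter intervals when the noise is nearly homogeneous. We have not optimised the constants or studied WNSP numerically.

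*Atoms at the median.* Theorem 3.1 permits discrete noise, whereas Assumption 4.1 excludes an atom at the median. Without some link between the spread of the noise and its mass near the median, a few neighbours say little about the value of a sign. We do not determine the price of heterogeneity in that setting.

## A Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $L$ and, in the proof of Theorem 5.1, on $\alpha$.

**Proof of Theorem 4.1.** Any level $m$ is at distance at least $\Delta_j/2$ from the value of $f$ on one of the two sides. Call this side $J$, let $f_J$ be that value, and put $n=|J|$. Let $J'$ be $J$ without its first three points. It suffices to find $r$ and $\delta$ with $U_{J',r,\delta}(m)\ge2\lambda$. We treat $m>f_J$, the other case being symmetric. Note that $\lambda\le Cu^{1/2}$, and that (3) implies $n\ge C_0u$ and $\Delta_j/2\ge2^{-2T}$.

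*Step 1: reduction to a grid.* Suppose that $m-f_J<2^T$. Choose $\delta$ with $\delta\le m-f_J<2\delta$, and round $m-f_J$ down to a multiple $d$ of $\delta/T$. Then $\delta\le d<2\delta$ and $d\ge\Delta_j/4$, so
$$\mathcal E:=\mathcal E_J(d)\ge\mathcal E_J(\Delta_j)/16.$$
Write $w_t=w_t(f_J+d)$, $\|w\|^2=\sum_{J'}w_t^2$ and $S=-\sum_{J'}w_t\operatorname{sign}(Z_t-d)$. The signs are non-increasing in $m$, and $|w_t(m)-w_t|\le1/T$. Hence
$$U_{J',r,\delta}(m)\ge(S-1)/(3+\|w\|^2)^{1/2}.\tag{4}$$
If $m-f_J\ge2^T$, then (4) holds with $d=2^T$ and $r=0$.

There are only polynomially many non-random choices of $(J,d,r)$. Each concentration bound below fails with probability at most $T^{-A}$, where $A$ can be made as large as we wish by increasing the constants. We may therefore assume that all of them hold, at a total cost of $1/T$ in probability.

*Step 2: the unweighted statistic.* Put $\theta_t=\min(1,d/\sigma_t)$ and $\beta_t=-\mathbb E\{\operatorname{sign}(Z_t-d)\mid\mathcal F_{t-1}\}$. Assumption 4.1 gives
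$$\theta_t/L\le\beta_t\le2L\theta_t.\tag{5}$$
The weights are predictable. By Hoeffding's lemma, (2) applies to $X_t=-w_t\{\operatorname{sign}(Z_t-d)+\beta_t\}$. Together with (4), this yields
$$U_{J',r,\delta}(m)\ge\frac{\sum_{J'}w_t\theta_t}{L(3+\|w\|^2)^{1/2}}-Cu^{1/2}.\tag{6}$$

Define the increasing functions $v_1(\theta)=\theta$, $v_2(\theta)=\theta^2\{1+\log(1/\theta)\}$ and $v_3(\theta)=\theta^2$ on $(0,1]$, and put $V_r=\sum_Jv_r(\theta_t)$. For $r=0$, (6) gives
$$U_{J',0,\delta}(m)\ge cV_1n^{-1/2}-Cu^{1/2}.\tag{7}$$
This is at least $2\lambda$ if $V_1\ge C_1(nu)^{1/2}$, for a suitable $C_1$ not depending on $C_0$. For large $C_0$, this settles the case $d=2^T$, in which $V_1=n$. It also settles the case $b=1$, because $V_1\ge\mathcal E$.

*Step 3: moments of the weights.* Now let $r=\min(b,4)-1\ge1$ and $W_t=\min(1,d/\max_{1\le i\le r}|Z_{t-i}|)$. For $t\in J'$, the triangle inequality gives $W_t/4\le w_t\le3W_t$. For $0<y\le1$,
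$$P(|Z_t|\le d/y\mid\mathcal F_{t-1})\le\min(1,2L\theta_t/y).$$

Under Assumption 4.2(a), put $\bar\theta_t=\max_{1\le i\le r}\theta_{t-i}$. Under (b), put $\bar\theta_t=\theta_{t-3}$, so that $\theta_{t-i}\le L^2\bar\theta_t$ for $i=1,2,3$. In both cases $\bar\theta_t$ is $\mathcal F_{t-4}$-measurable, and successive conditioning gives
$$\mathbb E(W_t^2\mid\mathcal F_{t-4})\le\int_0^12y\min(1,C\bar\theta_t/y)^r\,dy\le Cv_r(\bar\theta_t).$$
Summing over $t$,
$$\sum_{J'}\mathbb E(w_t^2\mid\mathcal F_{t-4})\le CV_r.\tag{8}$$

Next consider the event that $|\varepsilon_{t-i}|\le1$ for $1\le i\le r$. Given $\mathcal F_{t-4}$, it has probability at least $L^{-3}$. Under (b), on this event $\sigma_{t-2},\sigma_{t-1},\sigma_t\le L^3\sigma_{t-3}$, and so $w_t\theta_t\ge c\theta_{t-3}^2$. Under (a), on this event $w_t\theta_t\ge\theta_t^2/4$ provided that $\sigma_{t-r}=\dots=\sigma_t$. Such times $t$ form at least a quarter of each run, and truncation at the ends of $J'$ loses a bounded amount of energy. In either case,
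$$\sum_{J'}\mathbb E(w_t\theta_t\mid\mathcal F_{t-4})\ge c\mathcal E-C.\tag{9}$$

*Step 4: concentration.* Let $\xi_t\in[0,1]$ be adapted and put $\mu_t=\mathbb E(\xi_t\mid\mathcal F_{t-4})$. Then $e^{\xi_t-2\mu_t}$ and $e^{\mu_t/2-\xi_t}$ have conditional means at most one given $\mathcal F_{t-4}$. Markov's inequality on each residue class modulo 4 gives, with the required probability,
$$\tfrac12\sum\mu_t-Cu\le\sum\xi_t\le2\sum\mu_t+Cu.$$
Apply this to $w_t^2$ and to $w_t\theta_t$. Since $\mathcal E\ge C_0u/16$, inequalities (6), (8) and (9) imply, for large $C_0$,
$$U_{J',r,\delta}(m)\ge\frac{c\,\mathcal E}{(V_r+u)^{1/2}}-Cu^{1/2}.\tag{10}$$
It remains to bound $V_r$.

- For $r=3$, we have $V_3=\mathcal E$.
- For $r=2$, Jensen's inequality with weights $\theta_t^2/\mathcal E$ gives $V_2\le\mathcal E\{1+\tfrac12\log(n/\mathcal E)\}\le\mathcal E\rho_2(n/u)$.
- For $r=1$, either (7) already gives the result, or $V_1<C_1(nu)^{1/2}$.

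In each case, the right-hand side of (10) is at least $2\lambda$ once $\mathcal E\ge Cu\rho_r(1+n/u)$. This follows from (3) for large $C_0$.

*Step 5: WNSP-S.* Take $r=\min(b,3)$. Inequalities (4), (7) and (8), and the bound $\|w\|^2\le C(V_r+u)$, follow as before with the lags shifted by one. The summands of $S$ are independent within each residue class modulo 4. Bernstein's inequality therefore gives $S\ge\mathbb ES-C\{u(V_r+u)\}^{1/2}$.

Given the past, $w_t=h(|Z_t-d|)$ for a function $h\ge0$. Writing $\phi_t$ for the $N(0,\sigma_t^2)$ density, the conditional mean of the $t$th summand is
$$\int_0^\infty h(z)\{\phi_t(z-d)-\phi_t(z+d)\}\,dz,$$
and the integrand is non-negative. Suppose that $\sigma_{t-r+1}=\dots=\sigma_t$. With probability at least $c$, we have $|Z_{t-i}|\le\sigma_t$ for $1\le i<r$, and then $h\ge\theta_t/4$ on $[0,\sigma_t+d]$. The integral of the expression in braces over this range is
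$$P(|\varepsilon_t|<a)-P(1<\varepsilon_t<1+2a),\qquad a=d/\sigma_t.$$
This function is positive for $a>0$, has positive derivative at zero and has a positive limit at infinity. It is therefore at least $c\theta_t$. Hence $\mathbb ES\ge c\mathcal E-C$, so (10) holds and the proof concludes as in Step 4. $\square$

**Proof of Corollary 4.1.** Work on the events of Theorems 3.1 and 4.1, and let $I_j$ be an interval attaining $d_j$. We claim that whenever a search range contains $\eta_j$, it includes $I_j$. This is true initially.

A range without change-points has no significant subinterval. In any other range, the reported interval contains some $\eta_j$, and its length is at most $d_j$ because $I_j$ is available. By the spacing condition, it contains no other change-point and meets no other $I_i$. The claim passes to the two new ranges, neither of which contains $\eta_j$. The result follows by induction. $\square$

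**Proof of Proposition 4.1.** (a) Let $m$ be the level of $f$ on the side of $I_j$ opposite to $J_j$. For $t\in J_j$, put $a_\pm=P\{\pm(Y_t-m)>0\mid\mathcal F_{t-1}\}$.

Define a law $Q$ by keeping the conditional law of each $Y_t$ given the earlier observations, with one modification. For $t\in J_j$, rescale it so that each open half-line ending at $m$ has mass $(a_++a_-)/2$. If a half-line had mass zero, distribute the new mass on it arbitrarily. Under $Q$, the signal is constant on $I_j$ and the noise is in $\mathcal Z_{\rm med}$. Hence $Q(A_j)\le\alpha$.

Under $Q$, the $t$th factor of $dP/dQ$ has conditional second moment $1+(a_+-a_-)^2/(a_++a_-)$. We have $a_++a_-\ge1/2$. By (5) with $d=\Delta_j$, this moment is at most $\exp(8L^2\theta_t^2)$. Therefore
$$\mathbb E_Q\big[(dP/dQ)^2\exp\{-8L^2\mathcal E_{J_j}(\Delta_j)\}\big]\le1,$$
and the Cauchy–Schwarz inequality gives the result.

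(b) For odd $j$, obtain $Q_j$ by shifting $f$ on $J_j$ so that it is constant on $I_j$. The ratios $dQ_j/dP$ are independent under $P$, with mean one and variance at most $e^E$. The average $\bar Q$ of these laws thus satisfies $\chi^2(\bar Q\|P)\le2e^E/N$. Moreover $\bar Q(\bigcap_jA_j)\le\alpha$, and the total variation distance is at most $\tfrac12(\chi^2)^{1/2}$. $\square$

**Proof of Theorem 5.1, upper bounds.** The last two rows follow from Theorems 3.1 and 4.1, on reporting all significant intervals.

For the first row, take an interval $J$ and an integer $1\le h\le|J|$. Cut $k=\lfloor|J|/h\rfloor$ consecutive blocks $B$ of length $h$ from $J$, and put
$$F^\pm_{J,h}(m)=\Big\{\frac1h\sum_B\Big(\pm\sum_{t\in B}\operatorname{sign}(Y_t-m)\Big)_+^2\Big\}^{1/2}.$$
This is a convex 1-Lipschitz function of the signs. For any such function $F$ of independent variables in $[-1,1]$, Talagrand (1996) gives $P(|F-\operatorname{med}F|\ge z)\le4e^{-z^2/16}$. Consequently, for a numerical $C_2$,
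$$|F-(\mathbb EF^2)^{1/2}|\le C_2u^{1/2}$$
with probability at least $1-\alpha/(2T^4)$.

Report $[s,e]$ if, for every $m$, some $F^\pm_{J,h}(m)$ with $J\subseteq[s,e]$ exceeds $(k/2)^{1/2}+C_2u^{1/2}$. At the true level of a change-free interval, $\mathbb EF^2\le k/2$. By a union bound, this procedure is valid over $\mathcal Z_{\rm sign}$.

For power, let $J$ be a side with energy $\mathcal E=\sum_J\theta_t^2$, where $\theta_t=\min(1,\Delta_j/\sigma_t)$. By monotonicity in $m$ and symmetry, it suffices to consider $F^-$ at $m=f_J+\Delta_j/2$. The negated signs then have means $\beta_t\ge c\theta_t$. Their sum $S_B$ over a block stochastically dominates a symmetric variable, so $\mathbb E(S_B|S_B|)\ge0$ and $\mathbb E(S_B)_+^2\ge\mathbb ES_B^2/2$. Hence
$$\mathbb EF^2\ge\frac k2+c\,\Gamma,\qquad \Gamma=\frac1h\sum_B\ \sum_{t\ne t'\in B}\theta_t\theta_{t'}.$$
Rejection follows if $\Gamma\ge C\{u+(uk)^{1/2}\}$. There are three cases.

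- If $b<8$, take $h=|J|$. Then $k=1$ and $\Gamma\ge(\mathcal E^2-\mathcal E)/n$.
- If $b\ge8$ and the first or last run meeting $J$ contributes at least $\mathcal E/3$, use its intersection with $J$ as a single block. Then $k=1$ and $\Gamma\ge\mathcal E/3-1$.
- Otherwise take $h=\lfloor b/4\rfloor$. The runs inside $J$ carry energy at least $\mathcal E/3$, and at least half of each is covered by blocks lying within it. Then $\Gamma\ge c\mathcal E$ and $k\le8n/b$.

In every case, $\mathcal E\ge C\{u+(un/b)^{1/2}\}$ suffices. A union bound over the change-points completes the argument. $\square$

**Proof of Theorem 5.1, lower bounds.**

*Step 1: reduction to one block.* Let $k=\lfloor n/b\rfloor$, so that $n/2<kb\le n$. Let $f$ alternate between 0 and 1 on segments of length $kb$. It starts and ends at 0, and the last segment absorbs any remainder. There are $K\ge T^{1/2}/4$ raised segments.

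Put $\sigma_t=1$ on the zero segments. Split each raised segment into $k$ blocks of length $b$. Independently give each block the scale $1/\theta_j$ with probability $\nu_j$, where $1/T\le\theta_1<\dots<\theta_H\le1$ will be chosen below. From now on, $i,j,l$ index these scales. Writing $p_j$ for the $N(1,\theta_j^{-2})$ density, a block has density
$$p=\sum_j\nu_jp_j^{\otimes b}.$$
Let $\mathbb P$ be the resulting law of $Y$.

Suppose that $q$ is a density on $\mathbb R^b$ which is a mixture of noise laws from the class under consideration, and that
$$\{1+\chi^2(q\|p)\}^k\le T^{1/4}.\tag{11}$$
Let $\mathbb Q_a$ be the law obtained by drawing the blocks of the $a$th raised segment from $q$ instead. It is a mixture of admissible models whose signal vanishes on that segment and on both its neighbours.

Let $A$ be the event that a valid procedure isolates all change-points of $f$. Under $\mathbb Q_a$ this event entails a false report, so $\mathbb Q_a(A)\le\alpha$. The ratios $d\mathbb Q_a/d\mathbb P$ are independent under $\mathbb P$. By (11), the average of the $\mathbb Q_a$ has $\chi^2$-divergence at most $T^{1/4}/K$ from $\mathbb P$. Hence
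$$\mathbb P(A)\le\alpha+T^{-1/8}.$$

The energy of a raised segment has mean $\mu=kb\sum_j\nu_j\theta_j^2$. Suppose that either $H=1$, or $b\theta_H^2\le3$ and $\mu\ge48\log T$. In the first case this energy is non-random, and in the second Chernoff's bound applies. Either way, the random model belongs to $\mathcal C(n,b,\mu/2)$ with probability at least $1-1/T$. A procedure succeeding on that class would have $\mathbb P(A)\ge(1-1/T)/2$, which is impossible for large $T$. Therefore
$$E^*\ge\mu/2.\tag{12}$$

First take $H=1$, $\theta_1^2=(\log T)/(4kb)$ and $q=N(0,\theta_1^{-2})^{\otimes b}$. Then (11) holds with equality, and so $E^*\ge c\log T$ for all three classes. It remains to treat the entries of the table when they exceed a large constant. The requirement $\mu\ge48\log T$ will then hold automatically. Put $\gamma=c_0/x$, where $c_0$ is a small constant. Condition (11) follows if $\chi^2(q\|p)\le Cb\gamma$, with $C$ not depending on $c_0$.

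*Step 2: the first row.* Take $H=2$, $\theta_1=1/T$, $\theta_2=b^{-1/2}$ and $\nu_2=(b\gamma)^{1/2}\le1/2$. Let $\beta_j\in(0,\theta_j]$ be the mean of $\operatorname{sign}(Y)$ under $p_j$. Relative to the uniform law on $\{-1,1\}^b$, the signs of a block have density
$$\Lambda(s)=\sum_j\nu_j\prod_{t=1}^b(1+\beta_js_t)\ge1/4.$$
Define $q(y)=p(y)/\Lambda(\operatorname{sign}y)$. Under $q$ the signs are independent and symmetric, which is all that $\mathcal Z_{\rm sign}$ requires. With expectation taken over uniform signs,
$$\chi^2(q\|p)=\mathbb E\frac{(\Lambda-1)^2}{\Lambda}\le8\sum_j\nu_j^2\{(1+\beta_j^2)^b-1\}\le Cb\gamma.$$
Since $\mu\ge k\nu_2\ge c(x/b)^{1/2}\log T$, (12) proves the first row.

*Step 3: null laws for the other rows.* Put $r=b-1$ for the second row and $r=b$ for the third. Only $r\le2$ remains. Let $\pi_{ij}\ge0$, for $i\le j$, be weights with $\sum_{i\le j}\pi_{ij}=1$. We take $q$ proportional to
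$$p+G,\qquad G=\sum_{i\le j}\nu_j\pi_{ij}R_{ij},$$
with $R_{ij}$ defined as follows.

For the third row, let $R_{ij}=N(0,\theta_j^{-2})^{\otimes b}-p_j^{\otimes b}$. Then $q$ is a mixture of centred Gaussian product laws.

For the second row, we move the median of a quiet observation to zero by adding negative mass that resembles a noisier observation. Let $g_i$ be $p_i$ conditioned on $(-\infty,0)$. Since $\theta_i\le1$, we have $g_i\le7p_i$. With $\beta_j$ as in Step 2, the function $p_j+\beta_jg_i$ gives equal mass to the two half-lines. Set
$$R_{ij}=(p_j+\beta_jg_i)^{\otimes b}-p_j^{\otimes b}.$$
Then $q$ is a mixture of products of continuous median-zero laws.

We claim that in both cases
$$\int\frac{|R_{ij}R_{il}|}{p_i^{\otimes b}}\le C\theta_j\theta_l\Big(\frac{\theta_j}{\theta_i}\Big)^r,\qquad i\le j\le l.\tag{13}$$
Let $\tilde p_j$ be the $N(1,\tfrac32\theta_j^{-2})$ density, so that $p_j\le C\tilde p_j$. Since $\theta_j^2/3+\theta_l^2/3-\theta_i^2/2\ge\theta_l^2/6$, a Gaussian integral gives
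$$\int\tilde p_j\tilde p_l/p_i\le C\theta_j/\theta_i.\tag{14}$$

For the third row, put $z_t=\theta_j(y_t-1)$. Then
$$|R_{ij}|/p_j^{\otimes b}=\big|\exp\big(-\theta_j\textstyle\sum_tz_t-b\theta_j^2/2\big)-1\big|\le C\theta_je^{\|z\|^2/6}.$$
Thus $|R_{ij}|\le C\theta_j\tilde p_j^{\otimes b}$, and (14) gives (13).

For the second row, expand $R_{ij}$ and $R_{il}$ into at most seven tensor products each. Every product has at least one factor $g_i$, and its coefficient is at most $\theta_j$ or $\theta_l$, respectively. The integral for a pair of products factorises over coordinates. A coordinate in which either product has $g_i$ contributes at most 7. At most $b-1$ coordinates remain, and each is bounded by (14). This proves (13).

In both cases $\int G\ge0$, so $\chi^2(q\|p)\le\int G^2/p$. Write $G=\sum_iG_i$, where $G_i=\sum_{j\ge i}\nu_j\pi_{ij}R_{ij}$. The Cauchy–Schwarz inequality gives $G^2/p\le\sum_iG_i^2/(\nu_ip_i^{\otimes b})$ pointwise. By (13),
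$$\chi^2(q\|p)\le C\sum_{i\le j\le l}\frac{(\nu_j\pi_{ij}\theta_j)(\nu_l\pi_{il}\theta_l)}{\nu_i}\Big(\frac{\theta_j}{\theta_i}\Big)^r.\tag{15}$$

*Step 4: the cases $r=0$ and $r=1$.* Take $H=2$, $\theta_1=\gamma^{1/2}$, $\theta_2=1$, $\nu_2=\gamma^{1/2+r/4}$ and $\pi_{11}=\pi_{12}=1$. Then (15) is at most
$$C(\theta_1^2+\theta_1\nu_2+\nu_2^2\theta_1^{-r})\le C\gamma.$$
Also $\mu\ge kb\nu_2\ge cx^{1/2-r/4}\log T$. Now apply (12).

*Step 5: the case $r=2$.* Here we spread the energy over logarithmically many scales. Take $H=\lfloor\log_4(1/\gamma)\rfloor$ and
$$e_j=\gamma j/H,\qquad\theta_j=2^{j-1}\theta_1,\qquad\nu_j=e_j/\theta_j^2,\qquad\theta_1^2=\sum_{j=1}^He_j4^{1-j}.$$
The $\nu_j$ sum to one. Since $\gamma/H\le\theta_1^2\le2\gamma/H$, all $\theta_j$ lie in $[1/T,1]$ for large $T$.

Put $S_j=e_1+\dots+e_j$ and $\pi_{ij}=e_i/S_j$. The summand in (15) equals $2^{j-l}(e_j\pi_{ij})(e_l\pi_{il})/e_i$. Bounding the product of the two bracketed factors by the sum of their squares, and summing the geometric series, we obtain
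$$\chi^2(q\|p)\le C\sum_{i\le j}\frac{e_j^2\pi_{ij}^2}{e_i}=C\sum_{j=1}^H\frac{e_j^2}{S_j}=C\sum_{j=1}^H\frac{2\gamma j}{H(j+1)}\le C\gamma.$$
Finally,
$$\mu=kbS_H\ge n\gamma H/4\ge c(1+\log x)\log T,$$
and (12) completes the proof. $\square$
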